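# A dimension-free bound on the distance to calibration from model predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance from a predictor to the nearest calibrated predictor is a standard ground truth for miscalibration. It depends on the feature space, whereas calibration is usually assessed from predictions and outcomes only. For binary outcomes these determine the distance up to a square root, and no better. We determine what they reveal when there are $K$ classes. Our main result is a sharp inequality: the squared Euclidean distance to an exactly calibrated post-processing is at most the reduction in Brier loss available from a 1-Lipschitz update. It holds with constant one in every Hilbert space, and even for binary outcomes it doubles the exponent supplied by earlier bounds. The square-root law therefore extends to any number of classes with no dependence on $K$. We also obtain the exact order in every $\ell_q$ norm with $1\le q<\infty$. A predictor within $\varepsilon$ of calibration can be indistinguishable from one at distance of order $\sqrt\varepsilon\,\min(K,1/\varepsilon)^{(1/q-1/2)_+}$, and from none farther away. The recalibration averages outcomes over the trees of a random spanning forest whose edge weights are the Lagrange multipliers of a Lipschitz regression. No binning chosen without reference to the outcomes achieves the same rate.

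## 1 Introduction

A probabilistic prediction is calibrated if the outcome, conditional on the prediction, has the predicted distribution. Błasiok, Gopalan, Hu and Nakkiran [1] proposed measuring departures from this property by the distance to the nearest calibrated predictor. The joint law of predictions and outcomes confines that distance to an interval, whose endpoints they call the lower and upper distances. For binary outcomes they proved that the upper distance is at most four times the square root of the lower, and that the square root is necessary. This bound is why a statistic computed from predictions and outcomes can track the true distance. A companion paper [2] used this theory to explain why nearly minimizing a proper loss yields near calibration.

Classifiers in current use can have thousands of classes, and the binary argument scales poorly. It bins predictions on a randomly shifted grid, and a grid of given cell diameter separates nearby points more often as the dimension grows. Later work has studied the hardness of estimating or computing these distances [3, 4], their integrality gaps [5], and the addition of noise to nearly calibrated binary predictions [3, 6]. For many classes, Gopalan, Hu and Rothblum [7] showed that auditing full calibration can require exponentially many samples. That result concerns estimating the joint law. We know of no published result that determines how much the law itself reveals.

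The question is this: *with $K$ classes, how far from calibration can a predictor be if its predictions and outcomes look exactly like those of a predictor within $\varepsilon$ of calibration?* In Euclidean distance, the number of classes turns out not to matter.

**Contributions.** (i) A pair of indistinguishable prediction problems that sets the limit in every $\ell_q$ norm (Section 3). (ii) A dimension-free inequality, with optimal constant, between distance to calibration and loss improvement, together with its consequence for cross-entropy (Section 4). (iii) Matching bounds in $K$ and $\varepsilon$ for every finite $q$ (Section 5). (iv) An explicit recalibration procedure, and a proof that outcome-blind binning cannot replace it (Section 6).

## 2 Framework

**Setup.** Let $C$ be a closed convex set of finite diameter $D$ in a separable real Hilbert space $H$. A prediction $v$ and an outcome $y$ take values in $C$ and have joint law $P$. A random variable $u\in C$ is *calibrated* if $\mathbb E[y\mid u]=u$.

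For binary outcomes, $C=[0,1]$ and $D=1$. For $K$ classes, $C$ is the probability simplex in $\mathbb R^K$, the outcome is a standard basis vector, and $D=\sqrt2$. Calibration then refers to the whole probability vector.

**Three distances.** A *world* consists of features $x$, an outcome $y$ and a predictor $v=f(x)$. Following [1], define

$$
\begin{aligned}
d&=\inf\{\mathbb E\|v-g(x)\| : g(x)\text{ is calibrated}\},\\
\overline d(P)&=\inf\{\mathbb E\|v-\varphi(v)\| : \varphi(v)\text{ is calibrated}\},\\
\underline d(P)&=\inf\{\mathbb E\|v-u\| : (v,y)\sim P,\ u\text{ is calibrated}\}.
\end{aligned}
$$

The maps $g$ and $\varphi$ are deterministic and measurable. The last infimum ranges over all joint laws of $(u,v,y)$, so $u$ may depend on the outcome. Thus $\underline d\le d\le\overline d$.

Replacing the mean by the root mean square in $\overline d$ defines $\overline d_{\rm rms}\ge\overline d$. On the simplex, a subscript $q$ means that distances are measured in $\ell_q$. The ambiguity left by $P$ is described by

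$$
\Gamma_{K,q}(\varepsilon)=\sup\{\overline d_q(P): P\text{ has }K\text{ classes},\ \underline d_q(P)\le\varepsilon\}.
$$

Throughout, $K\ge2$, $0<\varepsilon\le1$ and $N=\min(K,1/\varepsilon)$.

**The post-processing gap.** Call $\kappa:C\to C$ *admissible* if the update $\kappa-\mathrm{id}$ is 1-Lipschitz. The vector form of the post-processing gap of [2] is

$$
\operatorname{Gap}(P)=\sup_{\kappa\text{ admissible}}\Big(\mathbb E\|y-v\|^2-\mathbb E\|y-\kappa(v)\|^2\Big).
$$

It depends only on $P$.

## 3 The impossibility result

The law $P$ does not record which features were available. A nearby calibrated predictor may need information that exists in one world and is absent from another. Two lemmas quantify this. The first is an observation of [1], and the second extends their binary separation to many classes.

**Lemma 1 (Both endpoints are realizable).** *For every $P$, some world with law $P$ has $d=\overline d(P)$. For every calibrated $u$ coupled with $(v,y)\sim P$, some world with law $P$ has $d\le\mathbb E\|u-v\|$. The same holds in every $\ell_q$ norm.*

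**Lemma 2 (A one-coordinate correction).** *Let $k\ge1$ be an integer with $2k\le K$, and let $0<\alpha\le1$. There are a $K$-class law $P$ and a calibrated $u$ such that, for all $1\le q\le\infty$,*

$$
\overline d_q(P)=\alpha(2k)^{1/q-1},\qquad \mathbb E\|u-v\|_q\le\alpha^2/k.
$$

In this example the prediction is independent of the outcome, so a calibrated post-processing has to move all $2k$ coordinates. With access to the outcome, it is enough to adjust the true class and one other.

**Proposition 1 (Indistinguishable worlds).** *For all $K$, $\varepsilon$ and $1\le q\le\infty$, there are two worlds with the same law $P$ such that $d_q\le\varepsilon$ in the first and*

$$
d_q\ge\tfrac12\sqrt\varepsilon\,N^{(1/q-1/2)_+}
$$

*in the second.*

The proofs are in Appendix A. At $q=2$ the bound does not grow with $K$. The next section shows that no other example does better by more than a constant.

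## 4 What the predictions certify

Any partition of the prediction values gives a calibrated predictor, namely the mean outcome in each bin. The difficulty is to choose bins in which the predictions are close together and the residuals cancel. We use a random partition whose average effect can be computed exactly.

Suppose $v$ takes distinct values $v_1,\dots,v_n$ with probabilities $m_i>0$. Choose symmetric edge weights $c_{ij}\ge0$. Let $\Lambda$ be their graph Laplacian, and put $M=\operatorname{diag}(m_i)$.

Add a vertex $o$, joined to each $i$ by an edge of weight $m_i$. Draw a spanning tree with probability proportional to the product of its edge weights, and delete $o$. The remaining components are the bins. Let $\Pi$ replace each entry of a vector by the $m$-weighted mean over its bin, and write $\mathbb E_F$ for expectation over this forest.

**Lemma 3 (Forest averaging).** $\ \mathbb E_F\Pi=R:=(M+\Lambda)^{-1}M$.

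This is a known form of the matrix-forest theorem [8, 9], used in [10] to estimate smoothed graph signals. Appendix A includes a short proof. The new step is to choose the weights so that the lemma controls distance to calibration.

**Theorem 1 (Loss improvement bounds distance).** *For every law $P$ on $C\times C$,*

$$
\overline d(P)^2\ \le\ \overline d_{\rm rms}(P)^2\ \le\ \operatorname{Gap}(P)\ \le\ 3D\,\underline d(P).
$$

*The middle inequality is an equality whenever $y$ is independent of $v$. Its constant and exponent are therefore optimal.*

*Proof sketch.* For finite support, the gap is the value of a convex program with one Lipschitz constraint for each pair of predictions. Use its Lagrange multipliers as the weights $c_{ij}$. Since $\Pi$ is an orthogonal projection, the squared distance to the binned predictor is affine in $\Pi$, and Lemma 3 gives its expectation. That expectation equals the Lagrangian at a particular point, so it is at most the gap. The full proof is in Appendix A. ∎

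For binary outcomes, the inequalities of [1, 2] give $\overline d\le4\sqrt{\underline d}$ and $\overline d\le4\sqrt2\,\operatorname{Gap}^{1/4}$. Theorem 1 improves these to $\sqrt{3\underline d}$ and $\operatorname{Gap}^{1/2}$. It also applies to the loss on which classifiers are usually trained.

**Corollary 1 (Cross-entropy).** *Let $v=\operatorname{softmax}(z)$ have finite expected cross-entropy. Suppose no update $z\mapsto z+g(z)$, with $g$ bounded and 1-Lipschitz in $\ell_2$, lowers that loss by more than $\gamma$. Then $\overline d_{\rm rms}\le\sqrt\gamma$, for every number of classes.*

## 5 The three regimes

For $q\le2$, Theorem 1 and comparison of norms match Proposition 1. For $q>2$, a forest with different weights does so.

**Theorem 2 (The exact order).** *For all $K$, $\varepsilon$ and $1\le q<\infty$,*

$$
\tfrac12\sqrt\varepsilon\,N^{(1/q-1/2)_+}\ \le\ \Gamma_{K,q}(\varepsilon)\ \le\ A_q\sqrt\varepsilon\,N^{(1/q-1/2)_+},
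$$

*where $A_q=2.1$ for $q\le2$ and $A_q=16q^{1/4}$ for $q>2$. In addition,*

$$
\tfrac12\sqrt\varepsilon\ \le\ \Gamma_{K,\infty}(\varepsilon)\ \le\ 27(2+\ln N)^{1/4}\sqrt\varepsilon .
$$

The proof is in Appendix B. Table 1 lists the resulting cases.

**Table 1.** The largest distance to calibration compatible with a lower distance of $\varepsilon$.

| Norm | Number of classes | Order of $\Gamma_{K,q}(\varepsilon)$ |
|---|---|---|
| $2\le q<\infty$ | any | $\sqrt\varepsilon$ |
| $1\le q<2$ | $K\le1/\varepsilon$ | $K^{1/q-1/2}\sqrt\varepsilon$ |
| $1\le q<2$ | $K\ge1/\varepsilon$ | $\varepsilon^{1-1/q}$ |

In the terminology of [1], a functional $\mu(P)$ is *consistent with degree $s/t$* if $b\,d_q^{\,s}\le\mu(P)\le a\,d_q^{\,t}$ in every world, for positive constants $a,b,s,t$. Here we require the constants to be independent of $K$.

**Corollary 2 (Optimal calibration measures).** *For $1<q<\infty$, the least possible degree is $\max\{2,q/(q-1)\}$. The lower distance $\underline d_q$ attains it. The single functional $\operatorname{Gap}$ attains it for all $1<q\le2$ at once.*

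## 6 Methods

**Recalibration procedure.** For finite support, the proof of Theorem 1 is constructive. It needs one convex program and one weighted random spanning tree, which can be drawn by Wilson's algorithm [11].

> **Algorithm 1. Forest recalibration**
>
> **Input:** distinct predictions $v_i$, masses $m_i$, and conditional means $\eta_i=\mathbb E[y\mid v=v_i]$.
>
> 1. Minimize $\sum_i m_i\|\eta_i-\kappa_i\|^2$ over $\kappa\in C^n$, subject to $\|(\kappa_i-v_i)-(\kappa_j-v_j)\|^2\le\|v_i-v_j\|^2$ for $i<j$.
> 2. Let $c_{ij}$ be optimal Lagrange multipliers for these constraints.
> 3. Draw the forest of Section 4 with weights $c_{ij}$.
> 4. Return $\varphi(v_i)=(\Pi\eta)_i$.

**Proposition 2 (Guarantee).** *Every output of Algorithm 1 is exactly calibrated. Moreover,*

$$
\mathbb E_F\mathbb E\|v-\varphi(v)\|^2\le\operatorname{Gap}(P),\qquad
\mathbb E_F\mathbb E\|y-\varphi(v)\|^2\le\mathbb E\|y-v\|^2+\operatorname{Gap}(P).
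$$

**Why the bins depend on the outcomes.** Shifted grids, clusterings of the predictions and added noise all produce a summary $Z$ of $v$ by a rule that uses at most the marginal law of $v$. Call such a rule *outcome-blind*. It may be randomized, with its randomness included in $Z$. Even if $Z$ is then recalibrated perfectly, the square-root rate is lost.

**Proposition 3 (Outcome-blind binning).** *For every $k\ge1$ there are $k$ laws on $2k+2$ classes with the same marginal for $v$, each satisfying $\underline d_2\le\varepsilon_k:=(32k^3)^{-1/2}$, with the following property. For every outcome-blind rule, at least one of these laws has*

$$
\mathbb E\big\|v-\mathbb E[y\mid Z]\big\|_2\ \ge\ \tfrac14\,\varepsilon_k^{1/3}.
$$

## 7 Discussion

The binary square-root law extends to vector-valued outcomes once distance is measured in the geometry of the Brier loss. The factor $\sqrt K$ in total variation is necessary, and it is exactly the cost of converting an $\ell_2$ bound into an $\ell_1$ bound.

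**Smooth calibration.** Let $\operatorname{sm}(P)$ be the supremum of $\mathbb E\langle h(v),y-v\rangle$ over 1-Lipschitz maps $h:C\to H$ with $\|h\|\le D$. This is the vector form of the smooth calibration error [12, 1]. Expanding the square gives $\operatorname{Gap}\le2\operatorname{sm}$, and identity (5) below gives $\operatorname{sm}\le2D\underline d$. It is therefore another measure of optimal degree in Euclidean distance, with constants independent of dimension.

**Isotonic regression.** In one dimension, the Pythagorean inequality for isotonic regression bounds $\overline d_{\rm rms}^2$ by the improvement available from all monotone maps. That improvement can be large for nearly calibrated predictors. If $v=\frac12\pm\delta$ with equal probabilities and $y=\mathbf 1\{v>\frac12\}$, it tends to $\frac14$ although $\overline d\le\delta$. Theorem 1 shows that maps with slopes in $[0,2]$ suffice, and that no ordering of the predictions is needed.

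**Lipschitz extension.** Dualizing Lipschitz constraints into a reversible Markov chain, and then using its resolvent, is Ball's method for extending Lipschitz maps [13]. Here the resolvent alone would give a randomized post-processing. The forest identity turns it into a deterministic one, as the upper distance requires.

## 8 Limitations

The results concern a given law $P$. They apply to an empirical law, but do not bound the sample size needed to transfer calibration to the population, and they do not remove the barriers of [3, 4, 7]. Corollary 1 assumes near-optimality against all bounded 1-Lipschitz updates, which a particular training procedure need not achieve. The constants $3D$ and $A_q$ are not claimed to be optimal. At $q=\infty$, the bounds differ by a factor of order $(2+\ln N)^{1/4}$.

## Appendix A. Proofs

**Proof of Lemma 1.** In the world $x=v$, every predictor is a post-processing of $v$, so $d=\overline d$. In the world $x=(u,v)$ with $f(x)=v$, the calibrated predictor $g(x)=u$ is available. ∎

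**Proof of Lemma 2.** Index $2k$ classes by $(j,\sigma)\in[k]\times\{\pm1\}$, and give any remaining classes probability zero. For $s\in\{\pm1\}^k$, put

$$
p(s)_{j,\sigma}=\frac{1+\alpha\sigma s_j}{2k}.
$$

Let $S$ be uniform and $v=p(S)$. Let the outcome be uniform on the $2k$ classes, independently of $S$. Every calibrated function of $v$ then equals $\mathbb Ey$ almost surely, so $\overline d_q=\alpha(2k)^{1/q-1}$.

When the outcome is $(j,\sigma)$, form $S'$ from $S$ by overwriting its $j$th coordinate with $\sigma$ with probability $\alpha$. Then

$$
\mathbb P\big(S'=s,\ y=e_{j,\sigma}\big)=\frac{2^{-k}}{2k}\big[(1-\alpha)+\alpha(1+\sigma s_j)\big]=2^{-k}p(s)_{j,\sigma}.
$$

Hence $u=p(S')$ is calibrated. It differs from $v$ with probability $\alpha/2$, and in that case by $\alpha/k$ in each of two coordinates. Thus $\mathbb E\|u-v\|_q=2^{1/q}\alpha^2/(2k)\le\alpha^2/k$. ∎

**Proof of Proposition 1.** Apply Lemmas 1 and 2 with $\alpha=\sqrt{k\varepsilon}$. For $q\ge2$, take $k=1$, which gives $\overline d_q\ge\sqrt\varepsilon/2$. For $q<2$, take $k=\min(\lfloor K/2\rfloor,\lfloor1/\varepsilon\rfloor)$. Then $\alpha\le1$ and $2k\ge2N/3$, so

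$$
\overline d_q=\sqrt{\varepsilon/2}\,(2k)^{1/q-1/2}\ge\sqrt{\varepsilon/3}\,N^{1/q-1/2}.\qquad∎
$$

**Proof of Lemma 3.** Put $c_{io}=m_i$. Let $W>0$ be the total weight of the spanning trees of the augmented graph. A forest $F$ on $[n]$ occurs with probability

$$
W^{-1}\prod_{e\in F}c_e\prod_{T\text{ a component of }F}m(T),
$$

because each component is attached to $o$ by exactly one edge.

Fix $l\in[n]$. Consider the spanning forests of the augmented graph with exactly two trees, one containing $l$ and the other containing $o$. Let $a_{il}$ be the total weight of those in which $i$ lies with $l$. In particular, $a_{ol}=0$. The entry $\Pi_{il}$ equals $m_l/m(T)$ if $i$ and $l$ share a bin $T$, and is zero otherwise. Hence

$$
\mathbb E_F\Pi_{il}=m_l\,a_{il}/W.
$$

Adding an edge between the two trees produces a spanning tree. This is a bijection onto spanning trees with one marked edge on the path from $l$ to $o$. It follows that $c_{ij}(a_{il}-a_{jl})$ is the weight of the trees whose path traverses $i\to j$, minus the weight of those whose path traverses $j\to i$.

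The path leaves a vertex $i\in[n]$ as often as it enters it, except for one extra departure when $i=l$. Therefore

$$
\sum_{j\in[n]\cup\{o\}}c_{ij}(a_{il}-a_{jl})=W\,\mathbf 1\{i=l\}.
$$

For the matrix $A=(a_{il})$ this says $(M+\Lambda)A=WI$. So $\mathbb E_F\Pi=AM/W=R$. ∎

The remaining proofs use two published results.

*Lagrange multipliers* [14, §8.3]. Let $\Phi$ be concave on a convex set $X$, and let $g_1,\dots,g_p$ be convex on $X$. Suppose some point of $X$ has all $g_j<0$, and the supremum of $\Phi$ subject to all $g_j\le0$ is finite. Then there are $c_j\ge0$ such that $\Phi-\sum_jc_jg_j$ is at most that supremum throughout $X$.

*Extension with controlled range* [15]. A map $T$ from a nonempty subset of $H$ to $H$ is firmly nonexpansive if $\|Ta-Tb\|^2\le\langle Ta-Tb,a-b\rangle$ for all $a,b$. Every such map has a firmly nonexpansive extension to $H$ whose range lies in the closed convex hull of the original range.

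For $f,g\in H^n$, write

$$
\langle f,g\rangle_m=\sum_im_i\langle f_i,g_i\rangle,\qquad
\mathcal E(f,g)=\sum_{i<j}c_{ij}\langle f_i-f_j,g_i-g_j\rangle,
$$

and $\mathcal E(f)=\mathcal E(f,f)$. Inside these forms, $v$ denotes the vector $(v_i)$. The equation $(M+\Lambda)R=M$ gives

$$
\mathcal E(Rf,g)=\langle f-Rf,g\rangle_m.\tag{1}
$$

Since $\Pi$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_m$, Lemma 3 gives

$$
\mathbb E_F\|\Pi f\|_m^2=\mathbb E_F\langle f,\Pi f\rangle_m=\langle f,Rf\rangle_m.\tag{2}
$$

**Proof of Proposition 2.** The output is the conditional mean of $y$ given the bin of $v$. It is calibrated by the tower property.

*(i) The finite program computes the gap.* The constraint for the pair $i,j$ is equivalent to

$$
\|\kappa_i-\kappa_j\|^2\le2\langle\kappa_i-\kappa_j,v_i-v_j\rangle.
$$

This says that $v_i\mapsto\kappa_i/2$ is firmly nonexpansive. By the extension theorem, the feasible vectors are exactly the restrictions of admissible maps $C\to C$. The improvement in Brier loss from such a map is $\|\eta-v\|_m^2-\|\eta-\kappa\|_m^2$. Its supremum over feasible vectors is therefore $\operatorname{Gap}(P)$.

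The point $\kappa=v$ satisfies every constraint strictly. Hence optimal multipliers $c_{ij}\ge0$ exist and satisfy

$$
\mathcal L(\kappa):=\|\eta-v\|_m^2-\|\eta-\kappa\|_m^2+\mathcal E(v)-\mathcal E(\kappa-v)\le\operatorname{Gap}(P)
\quad\text{for all }\kappa\in C^n.\tag{3}
$$

*(ii) The expected squared distance is a value of $\mathcal L$.* Take $\kappa=R\eta$. By Lemma 3, $R$ is a stochastic matrix, so $\kappa\in C^n$. By (1),

$$
\mathcal E(v)-\mathcal E(\kappa-v)=\mathcal E(\kappa,2v-\kappa)=\langle\eta-\kappa,2v-\kappa\rangle_m.
$$

Substituting into (3) and expanding gives

$$
\mathcal L(R\eta)=\|v\|_m^2-2\langle v,R\eta\rangle_m+\langle\eta,R\eta\rangle_m
=\mathbb E_F\|v-\Pi\eta\|_m^2.\tag{4}
$$

The last equality uses Lemma 3 and (2). Together, (3) and (4) prove the first bound.

*(iii) The loss.* By (1), $R\eta$ is the stationary point, and hence the minimizer, of the convex function $f\mapsto\|\eta-f\|_m^2+\mathcal E(f)$. The minimum is $\langle\eta,\eta-R\eta\rangle_m$. Using (2),

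$$
\mathbb E_F\|\eta-\Pi\eta\|_m^2=\langle\eta,\eta-R\eta\rangle_m\le\|\eta-v\|_m^2+\mathcal E(v).
$$

Also $\mathcal E(v)=\mathcal L(v)\le\operatorname{Gap}(P)$. Adding $\mathbb E\|y-\mathbb E[y\mid v]\|^2$ to both sides proves the second bound. ∎

**Proof of Theorem 1.** The first inequality is Jensen's. If $v$ has finite support, the second follows from Proposition 2, since some forest does at least as well as the average.

For general $v$, let $v^{(n)}$ be its nearest point among the first $n$ terms of a dense sequence in $C$, with ties broken by index. Let $P_n$ be the law of $(v^{(n)},y)$. By bounded convergence, $\delta_n=(\mathbb E\|v-v^{(n)}\|^2)^{1/2}\to0$.

An admissible $\kappa$ is 2-Lipschitz, so $a\mapsto\|y-a\|^2-\|y-\kappa(a)\|^2$ is $6D$-Lipschitz on $C$. Thus $\operatorname{Gap}(P_n)\le\operatorname{Gap}(P)+6D\delta_n$. Every post-processing of $v^{(n)}$ is also one of $v$, so

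$$
\overline d_{\rm rms}(P)\le\delta_n+\sqrt{\operatorname{Gap}(P)+6D\delta_n}.
$$

Letting $n\to\infty$ proves the second inequality.

For the third, let $u$ be calibrated, let $\kappa$ be admissible, and put $h=\kappa-\mathrm{id}$. The pointwise improvement in loss is $2\langle y-v,h(v)\rangle-\|h(v)\|^2$, and

$$
\langle y-v,h(v)\rangle=\langle y-u,h(u)\rangle+\langle y-u,h(v)-h(u)\rangle+\langle u-v,h(v)\rangle.\tag{5}
$$

The first term has mean zero. The second is at most $D\|u-v\|$. For the last,

$$
2\langle u-v,h(v)\rangle-\|h(v)\|^2\le\|u-v\|^2\le D\|u-v\|.
$$

The expected improvement is therefore at most $3D\,\mathbb E\|u-v\|$. Take the supremum over $\kappa$ and the infimum over $u$.

Finally, suppose $y$ is independent of $v$. The constant $\mathbb Ey$ is the only calibrated post-processing. It is admissible, and it minimizes Brier loss among all post-processings. Both $\overline d_{\rm rms}^2$ and $\operatorname{Gap}$ then equal $\mathbb E\|v-\mathbb Ey\|^2$. ∎

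**Proof of Corollary 1.** The cross-entropy is $\psi(z)-\langle z,y\rangle$, where $\psi(z)=\ln\sum_je^{z_j}$. For $w\in\mathbb R^K$, the quantity $w^\top\nabla^2\psi(z)w$ is the variance of $w_J$ with $J\sim\operatorname{softmax}(z)$. It is at most

$$
\tfrac14\big(\max_jw_j-\min_jw_j\big)^2\le\tfrac12\|w\|_2^2.
$$

Hence softmax is $\frac12$-Lipschitz, and $\psi(z+w)\le\psi(z)+\langle v,w\rangle+\frac14\|w\|_2^2$.

Given an admissible $\kappa=\mathrm{id}+h$, set $g(z)=2h(\operatorname{softmax}z)$. This map is bounded and 1-Lipschitz. It lowers the cross-entropy by at least

$$
\langle y-v,g(z)\rangle-\tfrac14\|g(z)\|_2^2=2\langle y-v,h(v)\rangle-\|h(v)\|_2^2.
$$

Thus $\operatorname{Gap}\le\gamma$, and Theorem 1 applies. ∎

**Proof of Proposition 3.** Use classes $(i,\sigma)$ with $0\le i\le k$ and $\sigma=\pm1$. For $s\in[-1,1]^k$, put $p(s)_{0,\sigma}=\frac14$ and $p(s)_{i,\sigma}=(1+\sigma s_i)/(4k)$ for $i\ge1$. Let $S$ be uniform on $\{\pm1\}^k$, let $v=p(S)$, and set $\rho=1/(4\sqrt k)$. For $j\in[k]$, define $P_j$ by

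$$
\mathbb E_j[y\mid S]=p(S)+\rho S_j(e_{0,+}-e_{0,-}).
$$

Under $P_j$, form $S'$ by flipping $S_j$ with probability $\rho/(\frac14+\rho)$ when the outcome is $(0,S_j)$. Then $\mathbb P(S'=s,\ y=e_{i,\sigma})=2^{-k}p(s)_{i,\sigma}$ for every class, so $p(S')$ is calibrated. A flip has total probability $\rho$ and moves the prediction by $1/(\sqrt2\,k)$. Hence $\underline d_2(P_j)\le\rho/(\sqrt2\,k)=\varepsilon_k$.

For an outcome-blind rule, $Z$ is conditionally independent of $y$ given $S$, and the law of $(S,Z)$ does not depend on $j$. Put $\xi=\mathbb E[S\mid Z]$. Then

$$
\big\|v-\mathbb E_j[y\mid Z]\big\|_2^2=\frac{U_j}{8k},\qquad
U_j=\frac1k\sum_{i=1}^k(S_i-\xi_i)^2+\xi_j^2.
$$

Since $\mathbb E(S_i-\xi_i)^2+\mathbb E\xi_i^2=1$, the average of $\mathbb EU_j$ over $j$ is one. Choose $j$ with $\mathbb EU_j\ge1$. As $U_j\le5$, we have $\mathbb E\sqrt{U_j}\ge1/\sqrt5$. The expected distance is therefore at least $(40k)^{-1/2}\ge\varepsilon_k^{1/3}/4$. ∎

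## Appendix B. Other norms

We prove Theorem 2 and Corollary 2. All lower bounds in the theorem follow from Proposition 1.

**The range $1\le q\le2$.** If $\underline d_q\le\varepsilon$, then $\underline d_2\le\varepsilon$. Theorem 1 gives $\overline d_{\rm rms}^2\le\operatorname{Gap}\le\beta:=3\sqrt2\,\varepsilon$. For a difference $w$ of two probability vectors, Hölder's inequality gives

$$
\|w\|_q\le K^{1/q-1/2}\|w\|_2,\qquad
\|w\|_q\le\|w\|_1^{2/q-1}\|w\|_2^{2-2/q}\le2^{2/q-1}\|w\|_2^{2-2/q}.
$$

Apply these to $w=v-\varphi(v)$, use Jensen's inequality, and take the infimum over calibrated $\varphi(v)$. This yields

$$
\overline d_q\le\min\Big\{K^{1/q-1/2}\operatorname{Gap}^{1/2},\ 2^{2/q-1}\operatorname{Gap}^{1-1/q}\Big\}.\tag{6}
$$

The right side is at most $\sqrt\beta\,\min(K,4/\beta)^{1/q-1/2}\le2.1\sqrt\varepsilon\,N^{1/q-1/2}$.

**The range $2\le q<\infty$.** We show that

$$
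\overline d_q\le16q^{1/4}\sqrt{\underline d_q}.\tag{7}
$$

We use the Markov type theorem of Naor, Peres, Schramm and Sheffield [16]. For $2\le q<\infty$, every stationary reversible chain $(X_t)$ on a finite set, and every map $f$ from that set into $\ell_q$,

$$
\mathbb E\|f(X_t)-f(X_0)\|_q^2\le16(q-1)\,t\;\mathbb E\|f(X_1)-f(X_0)\|_q^2.\tag{8}
$$

Rounding $v$ to a finite $\delta$-net raises $\underline d_q$ by at most $\delta$ and lowers $\overline d_q$ by at most $\delta$. We may therefore assume finite support. Put $r=\eta-v$ and $d_{ij}=\|v_i-v_j\|_q$, and define

$$
G=\sup\big\{2\langle r,h\rangle_m-\|h\|_m^2:\ h\in(\mathbb R^K)^n,\ \|h_i-h_j\|_2^2\le q\,d_{ij}^2\text{ for }i<j\big\}.
$$

*Bounding $G$.* Let $u$ be calibrated, and let $\hat v$ be the support point nearest to $u$ in $\ell_q$, with ties broken by index. Then $\hat v$ is a function of $u$, and $\|v-\hat v\|_q\le2\|u-v\|_q$. For a feasible $h$, use (5) with $h(\hat v)$ in place of $h(u)$. The objective is at most

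$$
4\sqrt{2q}\;\mathbb E\|u-v\|_q+\mathbb E\|u-v\|_2^2.
$$

Since $\|u-v\|_2^2\le\|u-v\|_1\|u-v\|_\infty\le2\|u-v\|_q$, we obtain $G\le5\sqrt{2q}\;\underline d_q$.

*Choosing the forest.* The point $h=0$ is strictly feasible. Take Lagrange multipliers $c_{ij}$ for this program and use them as the edge weights. With $B=\sum_{i<j}c_{ij}d_{ij}^2$,

$$
2\langle r,h\rangle_m-\|h\|_m^2-\mathcal E(h)+qB\le G\qquad\text{for all }h.
$$

Taking $h=Rr$ and using (1) and (2) gives

$$
\mathbb E_F\|\Pi r\|_m^2+qB\le G.\tag{9}
$$

*Bounding the spread of the bins.* Choose $\nu>0$ large enough that $Q=I-M^{-1}\Lambda/\nu$ is stochastic. It is reversible with respect to $m$. For $f(i)=v_i$, its mean squared one-step displacement is $2B/\nu$. Moreover,

$$
R=\big((\nu+1)I-\nu Q\big)^{-1}=\sum_{t\ge0}\frac{\nu^t}{(\nu+1)^{t+1}}\,Q^t,
$$

and the weights form a distribution with mean $\nu$. Convexity of $\|\cdot\|_q^2$, Lemma 3 and (8) give

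$$
\mathbb E_F\sum_im_i\|v_i-(\Pi v)_i\|_q^2\le\sum_{i,j}m_iR_{ij}d_{ij}^2\le32qB.
$$

Now $v-\Pi\eta=(v-\Pi v)-\Pi r$, and $\|\cdot\|_q\le\|\cdot\|_2$. By Cauchy–Schwarz and (9),

$$
\overline d_q\le\sqrt{32qB}+\sqrt{\mathbb E_F\|\Pi r\|_m^2}\le\sqrt{33G}\le16q^{1/4}\sqrt{\underline d_q}.
$$

**The case $q=\infty$.** Let $\underline d_\infty\le\varepsilon$ and $p=2+\ln N$. A difference $w$ of probability vectors satisfies both $\|w\|_p\le K^{1/p}\|w\|_\infty$ and $\|w\|_p\le2^{1/p}\|w\|_\infty^{1-1/p}$. By Jensen's inequality,

$$
\underline d_p\le\varepsilon\min(K,2/\varepsilon)^{1/p}\le e\varepsilon.
$$

Then (7) gives $\overline d_\infty\le\overline d_p\le27p^{1/4}\sqrt\varepsilon$. This completes the proof of Theorem 2. ∎

**Proof of Corollary 2.** Put $\theta=\min(\frac12,1-\frac1q)$. A consistent functional takes the same value in the two worlds of Proposition 1. Choosing $K\ge1/\varepsilon$ gives $b(\varepsilon^\theta/2)^s\le a\varepsilon^t$ for every $\varepsilon$. This forces $s/t\ge1/\theta=\max\{2,q/(q-1)\}$.

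Conversely, Theorem 2 and the trivial bound $d_q\le2$ give $\underline d_q\le d_q\le A_q\,\underline d_q^{\,\theta}$. So $\underline d_q$ has degree $1/\theta$. For $1<q\le2$, Theorem 1 and (6) give $\operatorname{Gap}\le3\sqrt2\,d_q$ and $d_q\le2\operatorname{Gap}^{\theta}$. So $\operatorname{Gap}$ has the same degree. ∎
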